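\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ttheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
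\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Addax: Differentiating the
Zeroth-Order Estimate in Its Search Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addax, an optimizer of Li et al., mixes a first-order stochastic gradient
(weight $1-\alpha$, batch size $K^1$) with a zeroth-order one (weight $\alpha$,
batch size $K^0$). Its main theorem states that, on a smooth nonconvex loss in
dimension $d$, the mean squared gradient over $T$ steps is
$\cO\big(T^{-1/2}\sqrt{(1-\alpha)^2/K^1+\alpha^2d/K^0}\big)$.
We give a short, self-contained proof under the same assumptions. Differentiating
the difference quotient with respect to the search direction writes an Addax step
as an unbiased SGD step plus an error that is small for every sample. The proof
needs no smoothed objective, no bias lemma, and no Gaussian moment formula beyond
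the second. The explicit inequality that Li et al.\ state behind their rate is
false on part of its stated range: it lacks a stability condition on the learning
rate. Under that condition, which is necessary up to a constant, we recover the
inequality with its original constants for $d\ge20$, and within a factor $20/d$
for smaller $d$. At the optimal $\alpha$, the condition holds automatically once
$d\ge18(K^0/K^1)^2$.
\end{abstract}

\section{Introduction}

Zeroth-order optimizers such as MeZO~\cite{mezo} fine-tune language models using
forward passes only. They save memory, but their worst-case rates deteriorate
with the number of parameters~\cite{gl,ns}. Li et al.~\cite{addax} introduced
Addax, which averages a zeroth-order and a first-order gradient. Their main
theorem~\cite[Theorem~3.1]{addax} gives a nonconvex convergence rate, which is
bounded independently of the dimension for a suitable mixing weight.

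Their proof imports a bias bound and a variance bound for the zeroth-order
estimate, and then follows the mean of that estimate through the descent
inequality. The variance bound, as used there, omits a term. The classical
theory~\cite{gl,ns} accounts for this term, but it introduces a smoothed loss,
bounds the moments of the estimate, and transfers the conclusion back to the
original loss. This suggests the following question.

\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question:} Can the rate of Addax be proved
from first principles by the one-step argument used for plain SGD?}}
\end{center}

We show that it can. Our contributions are:
\begin{enumerate}[leftmargin=*]
\item \textbf{A short proof.} One decomposition of the update and one elementary
lemma on odd functions give the convergence bound (Lemma~\ref{le:odd} and
Theorem~\ref{thm:formal}). The tools are integration by parts and Parseval's
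identity.
\item \textbf{The full rate.} The bound yields the main theorem of~\cite{addax}
for every dimension, mixing weight and horizon (Corollary~\ref{cor:rate}).
\item \textbf{A corrected explicit inequality.} We recover the formal version of
that theorem under a stability condition (Corollary~\ref{cor:printed}), and show
that it fails without one (Proposition~\ref{prop:counter}).
\end{enumerate}
Appendix~\ref{app:related} discusses prior work and the origin of each ingredient.
Statement numbers of~\cite{addax} refer to the arXiv version.

\section{Notations and Preliminaries}

\subsection{Notations}
The objective is $\cL(\ttheta)=\E_{x\sim\cD}[\ell(\ttheta;x)]$ on $\R^d$, with
finite infimum $\cL_\star$. We write $\cL(\ttheta;\cB)$ for the average of $\ell$
over a minibatch $\cB$. The smoothness constant is $L$ and the variance bound is
$\sigma^2$ (Assumptions~\ref{as:smooth} and~\ref{as:variance}). Set
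\[
\Delta=\cL(\ttheta_0)-\cL_\star,\qquad
V_k=\frac{(1-\alpha)^2}{K^1}+\frac{\alpha^2k}{K^0},\qquad
G_T=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\cL(\ttheta_t)}^2 .
\]
Thus $G_T$ is the expected squared gradient at a uniformly chosen iterate.

\subsection{The Addax Update}
The main theorem concerns the case of~\cite[Algorithm~1]{addax} in which both
minibatches come from $\cD$. Each iteration independently draws minibatches
$\cB^0,\cB^1$ of $K^0,K^1$ i.i.d.\ samples and a direction
$\bz\sim\cN(0,\mathbf I_d)$. Given $\alpha\in[0,1]$ and $\eta,\epsilon>0$, it
computes
\[
g^0=\frac{\cL(\ttheta_t+\epsilon\bz;\cB^0)-\cL(\ttheta_t-\epsilon\bz;\cB^0)}{2\epsilon},
\qquad \bg^1=\nabla\cL(\ttheta_t;\cB^1),
\]
and sets
\begin{equation}\label{eq:update}
\ttheta_{t+1}=\ttheta_t-\eta\bv,\qquad \bv=\alpha g^0\bz+(1-\alpha)\bg^1 .
\end{equation}

\subsection{Major Observations}

\noindent\textbf{The derivative of $g^0$ in $\bz$ is a first-order gradient.}
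Fix $\ttheta_t$ and $\cB^0$, and regard $g^0$ as a function $h(\bz)$. Then
\begin{equation}\label{eq:gradh}
\nabla h(\bz)=\tfrac12\nabla\cL(\ttheta_t+\epsilon\bz;\cB^0)
+\tfrac12\nabla\cL(\ttheta_t-\epsilon\bz;\cB^0).
\end{equation}
The division by $\epsilon$ has disappeared, and both assumptions apply directly to
the right-hand side. In particular, $\nabla h(\bz)$ is within
$\epsilon L\norm{\bz}$ of $\nabla\cL(\ttheta_t;\cB^0)$.

\medskip
\noindent\textbf{The zeroth-order gradient is this derivative plus centered noise.}
The function $h$ is odd. For any such function, $h(\bz)\bz-\nabla h(\bz)$ has mean
zero and mean square at most $(d+1)\E\norm{\nabla h(\bz)}^2$
(Lemma~\ref{le:odd}). Linear functions give equality. The nonlinearity of the loss
therefore costs nothing in this estimate, and there is no Taylor remainder to
control.

\section{Convergence of Addax}

\subsection{Proof Overview}
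By the two observations, $\bv=\nabla\cL(\ttheta_t)+\bxi+\be$, where $\bxi$ is a sum
of three uncorrelated centered noises and
$\norm{\be}\le\alpha\epsilon L\norm{\bz}$. The three variances add. We insert this
decomposition into the descent inequality for $\cL$ and sum over $t$.

\subsection{Theoretical Analysis}
The following is Theorem~3.1 of~\cite{addax}.

\begin{theorem}[Informal]\label{thm:informal}
Let the per-sample losses be smooth, with unbiased gradients of bounded variance.
For fixed $\alpha\in(0,1]$, suitable choices $\eta=\cO(d^{-1/2}T^{-1/2})$ and
$\epsilon=\cO(d^{-3/4}T^{-1/4})$ give
\[
G_T=\cO\left(\frac1{\sqrt T}\sqrt{\frac{(1-\alpha)^2}{K^1}+\frac{\alpha^2d}{K^0}}\right).
\]
With $\eta$ and $\epsilon$ tuned to the best weight
$\alpha_\star=K^0/(K^0+dK^1)$, the rate is
$\cO\Big(\sqrt{\frac{d}{T(K^0+dK^1)}}\Big)$.
\end{theorem}

Appendix~\ref{app:proof} contains the formal statements, which cover all
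$\alpha\in[0,1]$, and their proofs.

\begin{remark}
The perturbation scale enters Theorem~\ref{thm:formal} through a term of order
$\alpha^2\epsilon^2L^2d(1+\eta Ld)$. For $\eta L=\cO(1/d)$, this improves the term
$\alpha\epsilon^2L^2d^2$ of~\cite{addax} by a factor of order $d/\alpha$.
\end{remark}

\subsection{Further Discussions on the Learning Rate}
The formal statement in~\cite[Theorem~G.8]{addax} asserts that $G_T\le P$ for every
$\eta\le(2-\alpha)/(4L)$, where
\begin{equation}\label{eq:printed}
P=\frac{4\Delta}{(2-\alpha)\eta T}+\frac{2\eta L\sigma^2V_d}{2-\alpha}
+\frac{\alpha(1+\alpha-\alpha^2/2)\,\epsilon^2L^2d^2}{2(2-\alpha)} .
\end{equation}

\noindent\textbf{This statement needs a correction.}
Its proof uses $d\sigma^2/K^0$ as a bound on the total variance of $g^0\bz$. But
$\bz$ is random even when $\sigma=0$, and on a noiseless quadratic the variance is
$(d+1)\norm{\nabla\cL(\ttheta_t)}^2$. For example, take
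$\ell=\frac12\norm{\ttheta}^2$, $d=7$, $\alpha=1$ and the permitted value
$\eta=1/4$. Then
$\E\norm{\nabla\cL(\ttheta_t)}^2=(17/16)^t\norm{\ttheta_0}^2$, while $P$ stays
bounded.

\medskip
\noindent\textbf{The correction preserves the rate.}
We add the stability condition
\begin{equation}\label{eq:stable}
\eta L\alpha^2(d+1)\le\tfrac1{18},
\end{equation}
and obtain $G_T\le\max\{1,20/d\}\,P$. Proposition~\ref{prop:counter} shows that
$\frac1{18}$ cannot be replaced by $2$, and that a factor larger than one is
needed when $d=1$. At $\alpha=\alpha_\star$ and for
$d\ge\max\{20,\,18(K^0/K^1)^2\}$, neither change has any effect, so the original
statement holds exactly as printed.

\section{Conclusion and Limitations}
Differentiating $g^0$ in the search direction reduces the analysis of Addax to that
of SGD with a small additive error.

\medskip
\noindent\textbf{Limitations:} We have not optimized the constants $18$ and $20$,
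and we do not determine the best factor in front of $P$ for $d<20$. The further
results of~\cite{addax} on partitioned data, low-rank Hessians and strongly convex
losses are not treated here.

\appendix

\section{Discussion on related works}\label{app:related}

\noindent\textbf{Origin of the ingredients.}
The closest argument is that of Akhavan et al.~\cite[Lemma~7]{acpt}. Refining
Shamir~\cite{shamir}, they bound the second moment of a spherical two-point
estimate by applying a Poincar\'e inequality to the symmetric difference, and they
treat the bias separately through a surrogate function. Using a Poincar\'e
inequality in this way is their idea. Identity~\eqref{eq:stein} below is a case of
the second-order Stein formula~\cite{stein,bz}, and the rotation in the proof of
Lemma~\ref{le:odd} is due to Maurey and Pisier~\cite{pisier}. The expectation
of~\eqref{eq:gradh} appears in the bias analysis of Berahas et al.~\cite{bccs}. The
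descent step is standard~\cite{gl,as}. For $\alpha=1$, the instability in
Proposition~\ref{prop:counter}(i) is a case of~\cite[Theorem~1]{song}. Our
contribution is to center the estimate at the random vector $\nabla h(\bz)$, so
that one decomposition handles both the bias and the variance.

\medskip
\noindent\textbf{Smoothing.}
The analyses in~\cite{gl,ns}, and the recent alternative proof for zeroth-order SGD
in~\cite[Appendix~H.7]{dgrl}, apply an SGD argument to a smoothed loss. They need a
second-moment bound together with comparison estimates between the two losses. We
work with $\cL$ throughout and need no comparison estimates.

\medskip
\noindent\textbf{Taylor expansion.}
Another route, used for example in~\cite{cmj}, writes
$h(\bz)=\lin{\nabla h(0),\bz}+r(\bz)$. Taylor's inequality and a sixth Gaussian
moment give $\E\norm{r(\bz)\bz}^2=\cO(\epsilon^2L^2d^3)$. For Addax this
contributes a term of order $\eta L\alpha^2\epsilon^2L^2d^3$, which fits under the
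last term of~\eqref{eq:printed} only if $\eta L\alpha d=\cO(1)$. That is more
restrictive than~\eqref{eq:stable} by a factor $1/\alpha$. By contrast,
Lemma~\ref{le:odd} applied to $r$, with
$\norm{\nabla r(\bz)}\le\epsilon L\norm{\bz}$, gives
$\E\norm{r(\bz)\bz}^2\le2d(d+2)\epsilon^2L^2$. For Gaussian directions, this is the
order asked for in~\cite[Section~3.2]{cmj}.

\section{Theoretical Results and Proofs}\label{app:proof}

\subsection{List of Assumptions}
These are Assumptions~G.1 and~G.2 of~\cite{addax}. Together they imply that
$\nabla\cL$ is $L$-Lipschitz.

\begin{assumption}\label{as:smooth}
For every $x$, the map $\ttheta\mapsto\nabla\ell(\ttheta;x)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:variance}
For every $\ttheta$, we have $\E_x[\nabla\ell(\ttheta;x)]=\nabla\cL(\ttheta)$ and
$\E_x\norm{\nabla\ell(\ttheta;x)-\nabla\cL(\ttheta)}^2\le\sigma^2$.
\end{assumption}

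\subsection{A Useful Lemma}

\begin{lemma}\label{le:odd}
Let $h:\R^d\to\R$ be odd with Lipschitz gradient, and let
$\bz\sim\cN(0,\mathbf I_d)$. Then $\bn=h(\bz)\bz-\nabla h(\bz)$ satisfies
\[
\E[\bn]=0,\qquad \E\norm{\bn}^2\le(d+1)\,\E\norm{\nabla h(\bz)}^2 .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E[z_i\phi]=\E[\partial_i\phi]$ for any $C^1$ function
$\phi$ that, along with its gradient, grows at most polynomially. Taking $\phi=h$
gives $\E[\bn]=0$. Taking $\phi=z_ih^2$ gives
$\E[z_i^2h^2-2z_ih\,\partial_ih]=\E[h^2]$. Adding $\E[(\partial_ih)^2]$ and summing
over $i$, we get
\begin{equation}\label{eq:stein}
\E\norm{\bn}^2=d\,\E[h^2]+\E\norm{\nabla h}^2 .
\end{equation}
It remains to show $\E[h^2]\le\E\norm{\nabla h}^2$. This is the Gaussian Poincar\'e
inequality, which has a direct proof for odd $h$. Let $\bz'$ be an independent copy
of $\bz$, and put $\psi(\tau)=h(\bz\cos\tau+\bz'\sin\tau)$. Since
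$\psi(\tau+\pi)=-\psi(\tau)$, the constant Fourier coefficient of $\psi$ vanishes,
so Parseval's identity gives $\int_0^{2\pi}\psi^2\le\int_0^{2\pi}(\psi')^2$. For
each $\tau$, the point $\bz\cos\tau+\bz'\sin\tau$ and its velocity are independent
standard Gaussian vectors. Hence $\E[\psi(\tau)^2]=\E[h^2]$ and
$\E[\psi'(\tau)^2]=\E\norm{\nabla h}^2$, and taking expectations finishes the proof.
\end{proof}

\subsection{Convergence analysis in the smooth nonconvex setting}

\begin{theorem}\label{thm:formal}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:variance} hold, and that
$\eta\le1/(2L)$ satisfies~\eqref{eq:stable}. For all $d,T\ge1$, $\alpha\in[0,1]$
and $\epsilon>0$, the iterates~\eqref{eq:update} satisfy
\[
G_T\le\frac{8\Delta}{5\eta T}+N,\qquad\text{where}\quad
N=\frac9{10}\eta L\sigma^2V_{d+2}
+\Big(10+\frac95\eta L(d+1)\Big)\alpha^2\epsilon^2L^2d .
\]
\end{theorem}

\begin{proof}
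Write $\E_t$ for expectation given $\ttheta_t$. Let $\bg=\nabla\cL(\ttheta_t)$ and
$\bu=\nabla\cL(\ttheta_t;\cB^0)$. For fixed $\cB^0$, the function $h(\bz)=g^0$ is
odd and its gradient~\eqref{eq:gradh} is Lipschitz. With $\bn$ as in
Lemma~\ref{le:odd},
\begin{equation}\label{eq:split}
\bv=\bg+\underbrace{(1-\alpha)(\bg^1-\bg)+\alpha(\bu-\bg)+\alpha\bn}_{\bxi}
+\underbrace{\alpha(\nabla h(\bz)-\bu)}_{\be}.
\end{equation}
By~\eqref{eq:gradh}, $\norm{\be}\le\alpha\epsilon L\norm{\bz}$, so
$\E_t\norm{\be}^2\le\alpha^2\epsilon^2L^2d$. The two gradients averaged
in~\eqref{eq:gradh} have the same distribution. Convexity of $\norm{\cdot}^2$,
Assumption~\ref{as:variance} for fixed $\bz$, and smoothness therefore give
\[
\E_t\norm{\nabla h}^2
\le\frac{\sigma^2}{K^0}+\E_t\norm{\nabla\cL(\ttheta_t+\epsilon\bz)}^2
\le\frac{\sigma^2}{K^0}+2\norm{\bg}^2+2\epsilon^2L^2d .
\]
The three terms of $\bxi$ are centered and uncorrelated, because the minibatches
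are independent and $\E_t[\bn\mid\cB^0,\cB^1]=0$. So Lemma~\ref{le:odd} yields
\begin{equation}\label{eq:noise}
\E_t\norm{\bxi}^2\le\sigma^2V_{d+2}
+2\alpha^2(d+1)\big(\norm{\bg}^2+\epsilon^2L^2d\big).
\end{equation}
By the smoothness of $\cL$,
\begin{align}
\frac{\E_t[\cL(\ttheta_{t+1})]-\cL(\ttheta_t)}{\eta}
&\le\E_t\Big[-\lin{\bg,\bv}+\frac{\eta L}2\norm{\bv}^2\Big]\nonumber\\
&\stackrel{(a)}{=}-\Big(1-\frac{\eta L}2\Big)\norm{\bg}^2
-(1-\eta L)\,\E_t\lin{\bg,\be}+\frac{\eta L}2\,\E_t\norm{\bxi+\be}^2\nonumber\\
&\stackrel{(b)}{\le}-\frac{11}{16}\norm{\bg}^2
+\frac{9\eta L}{16}\,\E_t\norm{\bxi}^2+\frac{25}4\,\E_t\norm{\be}^2
\stackrel{(c)}{\le}-\frac58\big(\norm{\bg}^2-N\big).\label{eq:step}
\end{align}
Here $(a)$ uses~\eqref{eq:split} and $\E_t[\bxi]=0$. Step $(b)$ uses
$\eta L\le\frac12$ and Young's inequalities
$|\lin{\bg,\be}|\le\frac1{16}\norm{\bg}^2+4\norm{\be}^2$ and
$\norm{\bxi+\be}^2\le\frac98\norm{\bxi}^2+9\norm{\be}^2$. Step $(c)$
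inserts~\eqref{eq:noise} and the bound on $\be$, and uses
$\frac98\eta L\alpha^2(d+1)\le\frac1{16}$, which is~\eqref{eq:stable}. To finish,
take expectations, sum over $t<T$, and use $\cL(\ttheta_T)\ge\cL_\star$.
\end{proof}

\subsection{Recovering the original constants and rate}

\begin{corollary}\label{cor:printed}
Let $c_d=\max\{1,20/d\}$ and let $P$ be as in~\eqref{eq:printed}. Under the
hypotheses of Theorem~\ref{thm:formal}, $G_T\le c_dP$. In particular, this holds for
every $\eta\le(2-\alpha)/(4L)$ satisfying~\eqref{eq:stable}. If
$\alpha=\alpha_\star$ and $d\ge18(K^0/K^1)^2$, then~\eqref{eq:stable} follows from
$\eta\le1/(2L)$.
\end{corollary}

\begin{proof}
Put $D=c_dd=\max\{d,20\}$ and compare the three terms. First,
$\frac85\le\frac4{2-\alpha}$. Second, $\frac9{10}(d+2)\le D$, so
$\frac9{10}V_{d+2}\le c_dV_d\le\frac{2c_dV_d}{2-\alpha}$. Third, multiplying the two
conditions on $\eta$ gives $(\eta L\alpha)^2(d+1)\le\frac1{36}$, so
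\[
\alpha\Big(10+\frac95\eta L(d+1)\Big)\le10\alpha+\frac3{10}\sqrt{d+1}
\le D\Big(\frac\alpha2+\frac18\Big)\le D\,\frac{1+\alpha-\alpha^2/2}{2(2-\alpha)} .
\]
The last step holds because the final fraction equals
$\frac\alpha4+\frac1{2(2-\alpha)}\ge\frac14+\frac{3\alpha}8$. Multiplying by
$\alpha\epsilon^2L^2d$ compares the third terms. The claim about $\alpha_\star$
follows from $\alpha_\star^2(d+1)\le2(K^0/K^1)^2/d\le\frac19$.
\end{proof}

The next corollary is the formal version of Theorem~\ref{thm:informal}. Its
parameters are those of~\cite[Corollary~G.9]{addax}, with $\eta$ also capped
by~\eqref{eq:stable}. The cap is absent when $\alpha=0$.

\begin{corollary}\label{cor:rate}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:variance} hold and
$\sigma,\Delta>0$. Put $R=\sigma\sqrt{2L\Delta V_d/T}$ and $\eta_T=2\Delta/(RT)$,
and choose
\[
\eta=\min\Big\{\frac{2-\alpha}{4L},\ \frac1{18L\alpha^2(d+1)},\ \eta_T\Big\},
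\qquad \alpha(1+\alpha-\alpha^2/2)\,\epsilon^2L^2d^2\le R .
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eta=\eta_T$, which holds for all large $T$, then
$G_T\le\dfrac{9c_dR}{2(2-\alpha)}$.
\item For every $T\ge1$, with $K=\max\{K^0,K^1\}$ and absolute implied constants,
\[
G_T=\cO\Big(R+L\Delta\min\Big\{1,\frac{1+\alpha^2d}T\Big\}\Big)
=\cO\Big(\big(\sigma\sqrt{L\Delta}+L\Delta\sqrt K\big)\sqrt{V_d/T}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\eta L\sigma^2V_d\le\eta_TL\sigma^2V_d=R$, Corollary~\ref{cor:printed} gives
$G_T\le\frac{c_d}{2-\alpha}\big(\frac{4\Delta}{\eta T}+\frac52R\big)$. Setting
$\eta=\eta_T$ proves~(i). In general, the same bound gives
$G_T=\cO(R+L\Delta(1+\alpha^2d)/T)$.

The termwise comparison above also shows $N=\cO(R)$. As $\eta TR\le2\Delta$,
summing~\eqref{eq:step} gives
$\E[\cL(\ttheta_t)]-\cL_\star\le\Delta+\eta TN=\cO(\Delta)$ for $t\le T$. A gradient
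step with learning rate $1/L$ shows $\norm{\nabla\cL}^2\le2L(\cL-\cL_\star)$, so
$G_T=\cO(L\Delta)$ as well. This proves the first bound in~(ii). The second follows
from $\min\{1,y\}\le\sqrt y$ and
$1+\alpha^2d\le2(1-\alpha)^2+3\alpha^2d\le3KV_d$.
\end{proof}

For $d\ge20$, part~(i) implies the bound $5R/(2-\alpha)$
of~\cite[Corollary~G.9]{addax}. For fixed $\alpha>0$ and fixed batch sizes,
$V_d=\Theta(d)$. Then $\eta\le\eta_T=\Theta(d^{-1/2}T^{-1/2})$, and the largest
permitted $\epsilon$ is $\Theta(d^{-3/4}T^{-1/4})$. Finally, $V_d$ is a quadratic in
$\alpha$ whose minimum, attained at $\alpha_\star$, is $d/(K^0+dK^1)$. This proves
both parts of Theorem~\ref{thm:informal}.

\subsection{Necessity of the corrections}
This subsection is not used in the convergence proof.

\begin{proposition}\label{prop:counter}
Let $\ell(\ttheta;x)=\frac12\norm{\ttheta}^2+\lin{x,\ttheta}$, where $x$ is uniform
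on two opposite vectors of norm $\sigma$. Both assumptions hold with $L=1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eta\alpha^2(d+1)\ge2$ and $\ttheta_0\ne0$, then $G_T\to\infty$ as
$T\to\infty$, while $P$ stays bounded.
\item Let $d=1$, $\alpha=\frac13$, $K^0=1$, $K^1=16$ and $\sigma>0$. For every
$0<\eta\le(2-\alpha)/4$, we have $G_T>P$ once $\epsilon$ is small enough and $T$ is
large enough.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\bg=\ttheta_t$ and $h(\bz)=\lin{\bu,\bz}$. Hence $\be=0$,
and~\eqref{eq:stein} gives $\E_t\norm{\bn}^2=(d+1)\E_t\norm{\bu}^2$. Thus
$\ttheta_{t+1}=(1-\eta)\ttheta_t-\eta\bxi$, and
\[
\E\norm{\ttheta_{t+1}}^2=\rho\,\E\norm{\ttheta_t}^2+\eta^2\sigma^2V_{d+2},
\qquad \rho=(1-\eta)^2+\eta^2\alpha^2(d+1).
\]
In case~(i), $\rho\ge1+\eta^2$, so $\E\norm{\ttheta_t}^2$ grows geometrically. In
case~(ii), $V_1=\frac5{36}$, $V_3=\frac{13}{36}$ and $0<1-\rho<2\eta$. Therefore
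\[
\lim_{T\to\infty}G_T=\frac{\eta^2\sigma^2V_3}{1-\rho}>\frac{13}{72}\eta\sigma^2,
\qquad\text{whereas}\qquad
\lim_{T\to\infty}P=\frac{12}{72}\eta\sigma^2+\cO(\epsilon^2).\qedhere
\]
\end{proof}

\end{document}
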